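# Approachability under Partial Monitoring via Dual Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret minimization with imperfect feedback, online load balancing, and repeated games with incomplete information are all instances of *approachability under partial monitoring*. A player must steer an average of vector payoffs to a target set while seeing only one random signal per round. What the player can know about a payoff is a nonlinear function of the law of that signal, and the law may change in every round. The optimal rate $T^{-1/3}$ was known for polytopes. For general targets, even Euclidean balls, the known rates were slower.

We prove that **every approachable closed set, convex or not, can be approached at rate $T^{-1/3}$**, and at rate $T^{-1/2}$ when signals do not depend on the player's action. The bounds hold in every norm, have no logarithmic factors, and do not depend on the target. Lower bounds match them, up to absolute constants, in the horizon, the payoff dimension and the conditioning of the signals. The method is the dual embedding of Dai, He, Pan, Boots and Song: a dual function makes the problem linear in the law of the signal, so that one sample is enough.

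## 1 Introduction

We study *approachability under partial monitoring*. There are finite sets $I,J,S$ of actions, outcomes and signals. In round $t$, Nature chooses $j_t\in J$, knowing the whole past. Simultaneously the player chooses $i_t\in I$, possibly at random. The payoff is a vector $r_t=r(i_t,j_t)\in\mathbb R^D$, but the player observes only a signal $s_t\sim P(\cdot\mid i_t,j_t)$. Both $r$ and $P$ are known. Given a nonempty closed set $C$, the player wants

$$
\mathbb E\,\operatorname{dist}(\bar r_T,C),\qquad \bar r_T=\frac1T\sum_{t=1}^T r_t, \tag{1}
$$

to be small against every strategy of Nature. The set is *approachable* if, for every $\epsilon>0$, there are a strategy and an $N$ for which (1) is at most $\epsilon$ for all $T\ge N$, whatever Nature does. It is *weakly approachable* if the minimax value of (1) tends to zero, so that the strategy may depend on $T$.

Extend $r$ bilinearly to $p\in\Delta(I)$ and $q\in\Delta(J)$. Write $q\sim q'$ if $q$ and $q'$ produce the same signal law under every action. The payoffs compatible with that law form the set

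$$
R(p,q)=\{r(p,q'):q'\sim q\}.
$$

Perchet (2011a) proved that a closed convex set is approachable exactly when

$$
\text{for every }q\text{ there is a }p\text{ with }R(p,q)\subseteq C. \tag{2}
$$

The question here is how fast an approachable set can be approached. It arises in several tasks.

- **Regret with imperfect feedback.** The player competes with the best payoff that could be guaranteed given the average signal law (Rustichini, 1999). This is a convex target.
- **Global costs.** The coordinates of $r$ are loads on machines, and the cost is a norm of the average load (Even-Dar et al., 2009). For the Euclidean norm the target is curved.
- **Incomplete information.** An uninformed player must hold down the opponent's payoff in every possible state (Aumann and Maschler, 1995). Each state contributes a half-space, so a continuum of states gives a general convex target.

**Challenges.** There are two obstacles. (*i*) The set $R(p,q)$ depends nonlinearly on the signal law, and the player gets one sample from this law before it changes. (*ii*) The worst compatible payoff in a direction is also nonlinear in the direction. Constraints therefore cannot be merged into a single half-space, and a curved target has a continuum of them.

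**Related work.** When outcomes are observed, Blackwell (1956) obtained the rate $T^{-1/2}$. Hou (1971) and Spinat (2002) showed that his condition, and hence his rate, covers every approachable closed set.

With signals, one option is to hold the mixed action fixed for a block of rounds and estimate the signal law by an average, an idea that goes back to Kohlberg (1975). This gives $T^{-1/5}$ for regret (Lugosi et al., 2008). Mannor, Perchet and Stoltz (2014a) obtained $T^{-1/5}$ for polytopes, and for convex targets in a restricted class of "bi-piecewise linear" games. They left the optimal rate open. The natural candidate was $T^{-1/3}$, which is optimal for regret (Cesa-Bianchi et al., 2006; Perchet, 2011b).

A second option is to use calibration (Perchet, 2011a), or to lift the game to a space of measures (Perchet and Quincampoix, 2015, 2019). The lifting also treats nonconvex targets and the weak approachability of Vieille (1992). Where these methods give rates, the exponent deteriorates with the size of the game.

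The closest result is that of Kwon and Perchet (2017). They obtained $T^{-1/3}$ for polytopes, and $T^{-1/2}$ when signals do not depend on the action. Their constants depend on the polytope. Approximating a ball within $\epsilon$ takes order $\epsilon^{-(D-1)/2}$ facets, so these rates do not pass to general convex sets. We know of no earlier proof of either rate for general convex targets, or for nonconvex ones.

**Approach and contribution.** Dai et al. (2017) met obstacle (*i*) in supervised learning. They dualized the nonlinearity surrounding a conditional expectation, and used the interchangeability principle to collect the dual variables into one regular function. We do this for the support function of $R(p,q)$, with the direction as the argument of the dual function. The player can then choose the dual function together with the action, before seeing any signal.

Call the signals *passive* if their law does not depend on the action. Set $\alpha=1/2$ for passive signals and $\alpha=1/3$ otherwise. For payoffs of norm at most one and every approachable closed set, we construct a strategy with

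$$
\mathbb E\sup_{T\ge N}\operatorname{dist}(\bar r_T,C)\le 640\left(\frac{\kappa^2D}{N}\right)^{\alpha}\qquad\text{for all }N\ge1. \tag{3}
$$

Here $\kappa$ is a condition number that depends only on the signals. Weakly approachable sets have the same rate, and the dependence on $\kappa$, $D$ and $N$ is optimal.

Several other ingredients have precedents. Mannor et al. (2014b) lift payoffs to support functions. Choosing an estimator jointly with an action is the "exploration by optimisation" of Lattimore and Szepesvári (2020); see also Lattimore (2022). Following a fictitious play comes from Krasovskii and Subbotin (1988) and, in approachability, from Bernstein and Shimkin (2015). Our regularizers are forms of chaining (Cesa-Bianchi and Lugosi, 1999; Asadi and Abbe, 2020; Appert and Catoni, 2021).

## 2 Preliminaries

Fix any norm on $\mathbb R^D$ and assume $\|r(i,j)\|\le1$. Let $\mathbb B$ be the unit ball of the dual norm $\|\cdot\|_*$. Sums of sets are Minkowski sums, and $e_j$ is a coordinate vector.

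**Support functions.** For a nonempty compact convex set $K$,

$$
\operatorname{dist}(x,K)=\max_{d\in\mathbb B}\Big[\langle d,x\rangle-\max_{x'\in K}\langle d,x'\rangle\Big]. \tag{4}
$$

For $y\in\mathbb R^J$, let $\varphi(y,q)=\max_{q'\sim q}\langle y,q'\rangle$. The support function of $R(p,q)$ is

$$
h(d;p,q)=\varphi\big(y(p,d),q\big),\qquad y(p,d)=\big(\langle d,r(p,j)\rangle\big)_{j\in J}.
$$

**The signal matrix.** Let $\mathcal O\subseteq\mathbb R^J$ be the span of the vectors $P(s\mid i,\cdot)$. It contains the constant vectors. Choose a probing distribution $\rho\in\Delta(I)$ and a set $Z\subseteq I\times S$ such that the columns of

$$
A_{j,(i,s)}=\rho(i)P(s\mid i,j),\qquad (i,s)\in Z,
$$

form a basis of $\mathcal O$. This is always possible with uniform $\rho$. For passive signals, use $Z\subseteq S$ and $A_{j,s}=P(s\mid j)$ instead. In both cases, $q\sim q'$ if and only if $A^\top q=A^\top q'$. Define

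$$
\kappa=\max_H\|A_H^{-1}\|_{\infty\to\infty},
$$

where $H$ ranges over the sets of $|Z|$ rows for which the submatrix $A_H$ is invertible. Since $\|A\|_{\infty\to\infty}\le1$, we have $\kappa\ge1$. When outcomes are observed, $\kappa=1$.

**Ridge functions.** A *ridge function* has the form

$$
d\mapsto\psi\big(\langle d,x_1\rangle,\dots,\langle d,x_{|J|}\rangle\big),
$$

where $\|x_j\|\le1$, $\psi(0)=0$, and $\psi$ is 1-Lipschitz for $\|\cdot\|_\infty$. Examples are $\langle\cdot,r(i,j)\rangle$ and $h(\cdot\,;p,q)$. Every ridge function is 1-Lipschitz for $\|\cdot\|_*$ and vanishes at zero.

## 3 Dual Embedding Framework

The starting point is the following form of the interchangeability principle. All proofs are in the appendices.

**Lemma 1 (interchangeability).** *We have $\varphi(y,q)=\min\{\langle Au,q\rangle:u\in\mathbb R^Z,\ Au\ge y\}$. Consequently, for any distribution $\pi$ on a finite set $\mathcal D\subseteq\mathbb B$,*

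$$
\mathbb E_{d\sim\pi}h(d;p,q)=\min_{u(\cdot)}\ \mathbb E_{d\sim\pi}\langle Au(d),q\rangle,
$$

*where the minimum is over functions $u:\mathcal D\to\mathbb R^Z$ with $Au(d)\ge y(p,d)$ for all $d$.*

The vector $u(d)$ assigns a score to each observation. The constraint says that, under every outcome, the expected score is at least the payoff in direction $d$.

### 3.1 Saddle Point Reformulation

Suppose that $\pi$ weights the directions in which the player is falling behind. Put $\Phi_\pi(u,q)=\mathbb E_{d\sim\pi}\langle Au(d),q\rangle$. A player who was told $q$ in advance could guarantee

$$
\max_q\min_p\mathbb E_{d\sim\pi}h(d;p,q)=\max_q\min_{(p,u)}\Phi_\pi(u,q). \tag{5}
$$

The objective on the right is bilinear, and the constraints on $(p,u)$ are linear. We will exchange the maximum and the minimum, so that one pair $(p,u)$ achieves this value against every $q$. A single signal then gives an unbiased estimate of $\langle Au(d),q\rangle$ for all $d$ at once.

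**An example.** Take three outcomes and a binary signal that equals one with probability $0$, $1/2$ or $1$, respectively. Let $y=(0,1,0)$. If the signal has mean $m$ under $q$, then $\varphi(y,q)=2\min(m,1-m)$. Substituting one observed signal $s$ for $m$ always gives zero. The scores $2s$ and $2(1-s)$ are both feasible, but each is exact on only half of the range of $m$. The saddle point decides how to mix them in each direction.

### 3.2 Dual Continuity

To control all directions together, we need scores that vary regularly with the direction.

**Proposition 2.** *For every $q$ there is a map $u_q:\mathbb R^J\to\mathbb R^Z$ with $u_q(0)=0$ such that, for all $y,y'$,*

$$
Au_q(y)\ge y,\qquad \langle Au_q(y),q\rangle=\varphi(y,q),\qquad \|u_q(y)-u_q(y')\|_\infty\le\kappa\|y-y'\|_\infty .
$$

This is a single-valued form of the classical stability of linear programs (Mangasarian and Shiau, 1987). It shows that the minimum in Lemma 1 is attained by a function whose coordinates are $\kappa$ times ridge functions.

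### 3.3 Embedding the Directions

We may therefore restrict the dual function without changing (5). Fix a horizon $T$, and write $\langle\pi,f\rangle=\sum_d\pi(d)f(d)$.

**Assumption 1.** *The set $\mathcal D\subseteq\mathbb B$ is a finite $(1/T)$-net of $\mathbb B$. The set $\mathcal G\subseteq[-1,1]^{\mathcal D}$ is compact, convex and symmetric, and contains the restriction of every ridge function. For some $\Lambda\ge1$, the function $\Omega:\Delta(\mathcal D)\to[0,\Lambda]$ is lower semicontinuous and 1-strongly convex for a seminorm $\|\cdot\|_\diamond$ that satisfies*

$$
|\langle\pi-\pi',f\rangle|\le\|\pi-\pi'\|_\diamond+1/T\qquad(f\in\mathcal G,\ \pi,\pi'\in\Delta(\mathcal D)). \tag{6}
$$

This assumption places no restriction on the game.

**Proposition 3.**

1. *For every norm, Assumption 1 can be met with $\Lambda=13D$ and $\mathcal G$ a polytope.*
2. *For the Euclidean norm, it can be met with $\Lambda=3(L+1)^2\ln(2|J|)$, where $L=\lceil\log_2(2T\sqrt{2\ln(2|J|)})\rceil$.*

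Let $\mathcal U$ be the set of pairs $(p,u)$ such that every coordinate of $u$ lies in $\kappa\mathcal G$ and $Au(d)\ge y(p,d)$ for all $d\in\mathcal D$.

**Lemma 4.** *For every $\pi\in\Delta(\mathcal D)$ there are $(p,u)\in\mathcal U$ and $q^*\in\Delta(J)$ such that*

$$
\Phi_\pi(u,e_j)\le\mathbb E_{d\sim\pi}h(d;p',q^*)\qquad\text{for all }j\in J,\ p'\in\Delta(I).
$$

### 3.4 Rate-Optimal Algorithm

In the *announced game*, Nature announces $q_t^*\in\Delta(J)$ and the player then answers with $p_t^*\in\Delta(I)$. A *responder* is any rule that chooses $p_t^*$ from $q_1^*,\dots,q_t^*$. Our algorithm invents announcements, passes them to a responder, and makes the real payoffs follow the resulting fictitious play.

Below, $\mathbf 1_z\in\mathbb R^Z$ is the indicator vector of an observation $z$. It is zero if $z\notin Z$.

> **Algorithm 1: Embedding-Tracking**
>
> Set $\gamma=\min\{1,(\kappa^2\Lambda/T)^{1/3}\}$, or $\gamma=1$ for passive signals. Set $\eta=\sqrt{\Lambda\gamma/(2\kappa^2T)}$ and $F_0=0$. For $t=1,\dots,T$:
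>
> 1. Choose $\pi_t$ maximizing $\eta\langle\pi,F_{t-1}\rangle-\Omega(\pi)$.
> 2. Apply Lemma 4 to $\pi_t$ to get $(p_t,u_t)$ and $q_t^*$. Announce $q_t^*$ to the responder and receive $p_t^*$.
> 3. With probability $\gamma$, play $i_t\sim\rho$ and set $o_t=\mathbf 1_{(i_t,s_t)}/\gamma$. Otherwise play $i_t\sim p_t$ and set $o_t=0$. For passive signals, instead always play $i_t\sim p_t$ and set $o_t=\mathbf 1_{s_t}$.
> 4. Set $f_t(d)=\langle u_t(d),o_t\rangle-h(d;p_t^*,q_t^*)$ and $F_t=F_{t-1}+f_t$.

**Theorem 5 (tracking).** *Under Assumption 1, for every responder and every strategy of Nature,*

$$
\mathbb E\max_{\tau\le T}\operatorname{dist}\Big(\sum_{t\le\tau}r_t,\ \sum_{t\le\tau}R(p_t^*,q_t^*)\Big)\le22\,T\left(\frac{\kappa^2\Lambda}{T}\right)^{\alpha}.
$$

No target appears in this theorem. The target enters only through the responder, which is why its shape does not affect the rate.

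## 4 Applications

### 4.1 Approaching Arbitrary Closed Sets

For a play of the announced game, write $K_\tau=\frac1\tau\sum_{t\le\tau}R(p_t^*,q_t^*)$.

**Theorem 6.** *Let $C$ be nonempty and closed. The following are equivalent.*

- *(a) $C$ is approachable.*
- *(b) Some responder ensures $K_\tau\subseteq C$ for all $\tau\ge1$ and all announcements.*
- *(c) Some strategy satisfies (3) against every strategy of Nature.*

*The following are also equivalent.*

- *(a′) $C$ is weakly approachable.*
- *(b′) For every $T$, some responder ensures $K_T\subseteq C$ for all announcements.*
- *(c′) For every $T$, some strategy guarantees $\mathbb E\operatorname{dist}(\bar r_T,C)\le80(\kappa^2D/T)^\alpha$.*

**Remark.** For convex $C$, condition (b) reduces to (2). The responder answers each $q$ with any $p$ for which $R(p,q)\subseteq C$.

**Remark.** For the Euclidean norm, Proposition 3(2) allows $D$ in (c′) to be replaced by $O(\log(2|J|)\log^2(2T))$. This bound is trivial when $\log(2|J|)>T$, and otherwise $L=O(\log(2T))$. It is independent of the payoff dimension.

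### 4.2 Online Learning with Global Costs

Let $\Gamma:\mathbb R^D\to\mathbb R$ be a convex, 1-Lipschitz cost. A player who knew the signal law of $q$ could guarantee the cost $\Gamma_0(q)=\min_p\max_{x\in R(p,q)}\Gamma(x)$. Let $\bar q_T$ be the empirical distribution of the outcomes.

**Corollary 7.** *Let $b\ge\Gamma_0$ be concave and $\lambda$-Lipschitz on $(\Delta(J),\|\cdot\|_1)$. For every $T$, the player can guarantee*

$$
\mathbb E\big[\Gamma(\bar r_T)-b(\bar q_T)\big]_+\le80(1+\lambda)\left(\frac{\kappa^2(D+|J|)}{T}\right)^{\alpha}.
$$

### 4.3 Repeated Games with Incomplete Information

A matrix $G\in[-1,1]^{I\times J}$ is drawn from a Borel prior $\mu$ and shown only to Nature. The player pays $\frac1T\sum_tG(i_t,j_t)$. The signal kernel $P$ does not depend on $G$.

Take $r(i,j)=e_{ij}$ with the $\ell_1$ norm, so that the matrices $G$ are exactly the directions in $\mathbb B$. The value of the nonrevealing game is

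$$
U(\mu)=\max_q\min_p\int h(G;p,q)\,d\mu(G).
$$

Let $\operatorname{cav}U(\mu)$ be the supremum of $\sum_ka_kU(\nu_k)$ over finite convex decompositions $\mu=\sum_ka_k\nu_k$.

**Corollary 8.** *For every prior, the lower and upper values of the $T$-round game both lie between $\operatorname{cav}U(\mu)$ and $\operatorname{cav}U(\mu)+80(\kappa^2|I||J|/T)^\alpha$.*

**Remark.** For finitely many states, this rate follows from Kwon and Perchet (2017), with a constant that depends on the states. Mertens (1998) obtained $(\log T/T)^{1/3}$ for finitely many states and state-dependent signals, which we do not treat. Gensbittel (2015) treats infinitely many states with observed actions. Corollary 8 allows signals and is uniform over all priors.

## 5 Lower Bounds

The upper bounds are tight in all three parameters. The construction is a multidimensional, noisy version of the revealing-action example of Cesa-Bianchi et al. (2006).

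**Theorem 9.** *Let $D\ge2$, $\kappa\ge1$ and $\alpha\in\{1/3,1/2\}$. There is a game with payoffs in the unit ball of $\ell_1^D$, a signal matrix with condition number $\kappa$, and an approachable convex set $C$, such that for every $T$ and every strategy, Nature can force*

$$
\mathbb E\operatorname{dist}(\bar r_T,C)\ge\frac1{12}\min\left\{1,\left(\frac{\kappa^2(D-1)}{T}\right)^{\alpha}\right\}.
$$

*For $\alpha=1/2$ the signals are passive.*

## 6 Conclusion

Under partial monitoring, every approachable closed set can be approached at the rate previously known for polytopes. A dual function removes the need to estimate signal laws, and its Lipschitz continuity lets a continuum of directions be controlled with no logarithmic loss.

The rates are optimal in the worst case, and particular games may admit faster ones. The algorithm is also expensive: with Proposition 3(1), each round solves convex programs of size $T^{O(D)}$. We do not know whether the optimal rate for general targets can be reached with a cost per round that is independent of $T$.

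## References

- G. Appert and O. Catoni. New bounds for k-means and information k-means. Preprint, 2021.
- A. Asadi and E. Abbe. Chaining meets chain rule: multilevel entropic regularization and training of neural networks. *JMLR*, 2020.
- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. *JMLR*, 2015.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Ann. Statist.*, 1999.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.
- B. Dai, N. He, Y. Pan, B. Boots and L. Song. Learning from conditional distributions via dual embeddings. *AISTATS*, 2017. arXiv:1607.04579.
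- E. Even-Dar, R. Kleinberg, S. Mannor and Y. Mansour. Online learning for global cost functions. *COLT*, 2009.
- F. Gensbittel. Extensions of the Cav(u) theorem for repeated games with incomplete information on one side. *Math. Oper. Res.*, 2015.
- T.-F. Hou. Approachability in a two-person game. *Ann. Math. Statist.*, 1971.
- E. Kohlberg. Optimal strategies in repeated games with incomplete information. *Int. J. Game Theory*, 1975.
- N. Krasovskii and A. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.
- J. Kwon and V. Perchet. Online learning and Blackwell approachability with partial monitoring: optimal convergence rates. *AISTATS*, 2017.
- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.
- T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.
- G. Lugosi, S. Mannor and G. Stoltz. Strategies for prediction under imperfect monitoring. *Math. Oper. Res.*, 2008.
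- O. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control Optim.*, 1987.
- S. Mannor, V. Perchet and G. Stoltz. Set-valued approachability and online learning with partial monitoring. *JMLR*, 2014a.
- S. Mannor, V. Perchet and G. Stoltz. A primal condition for approachability with partial monitoring. *J. Dyn. Games*, 2014b.
- J.-F. Mertens. The speed of convergence in repeated games with incomplete information on one side. *Int. J. Game Theory*, 1998.
- V. Perchet. Approachability of convex sets in games with partial monitoring. *J. Optim. Theory Appl.*, 2011a.
- V. Perchet. Internal regret with partial monitoring: calibration-based optimal algorithms. *JMLR*, 2011b.
- V. Perchet and M. Quincampoix. On a unified framework for approachability with full or partial monitoring. *Math. Oper. Res.*, 2015.
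- V. Perchet and M. Quincampoix. A differential game on Wasserstein space. Application to weak approachability with partial monitoring. *J. Dyn. Games*, 2019.
- A. Rustichini. Minimizing regret: the general case. *Games Econ. Behav.*, 1999.
- X. Spinat. A necessary and sufficient condition for approachability. *Math. Oper. Res.*, 2002.
- N. Vieille. Weak approachability. *Math. Oper. Res.*, 1992.

# Appendix

## A Interchangeability and Dual Continuity

**Proof of Lemma 1.** The constant vectors lie in the range of $A$. Hence $q'\ge0$ and $A^\top q'=A^\top q$ imply $\sum_jq'_j=1$, and

$$
\varphi(y,q)=\max\{\langle y,q'\rangle:q'\ge0,\ A^\top q'=A^\top q\}.
$$

This linear program is feasible and bounded. Its dual is the stated minimum. For the second claim, choose a minimizer separately for each $d$. ∎

**Proof of Proposition 2.** Call $q$ *generic* if $A^\top q$ is not in the span of any $|Z|-1$ rows of $A$. The rows span $\mathbb R^Z$, so each of these finitely many exclusions removes a nowhere dense subset of $\Delta(J)$. Generic points are therefore dense.

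Fix a generic $q$. Call a set $H$ of rows *feasible* if $A_H$ is invertible and $A^\top q$ is a nonnegative combination of the rows in $H$. For such $H$, define the closed convex cone

$$
Y_H=\{y:AA_H^{-1}y_H\ge y\}.
$$

For $y\in Y_H$, the vector $A_H^{-1}y_H$ is dual feasible. It satisfies complementary slackness with the primal feasible point supported on $H$, so it is optimal.

Now take any $y$ and a primal optimum $q'$. By Carathéodory's theorem for cones, $A^\top q$ is a nonnegative combination of linearly independent rows from the support of $q'$. Genericity forces there to be $|Z|$ of them, so they form a feasible $H$. By complementary slackness, every dual optimum satisfies $A_Hu=y_H$. Thus the dual optimum is unique, and $y\in Y_H$. Call this optimum $u_q(y)$.

Every segment in $\mathbb R^J$ is covered by finitely many closed subsegments, each contained in one $Y_H$. On each of them, $u_q$ agrees with a linear map of norm at most $\kappa$. Hence $u_q$ is $\kappa$-Lipschitz, and $u_q(0)=0$.

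For arbitrary $q$, take generic $q_k\to q$. By the Arzelà–Ascoli theorem, a subsequence of the $u_{q_k}$ converges pointwise to a $\kappa$-Lipschitz map $u_q$ with $u_q(0)=0$ and $Au_q(y)\ge y$. If $q'_k\sim q_k$, then every limit point $q'$ of $(q_k')$ satisfies $q'\sim q$. Therefore, along the subsequence,

$$
\langle Au_q(y),q\rangle=\lim_k\varphi(y,q_k)\le\varphi(y,q).
$$

Lemma 1 gives the reverse inequality. ∎

**Proof of Lemma 4.** For any $p'$ and $q$, Proposition 2 shows that $u'(d)=u_q(y(p',d))$ satisfies

$$
(p',u')\in\mathcal U,\qquad \Phi_\pi(u',q)=\mathbb E_{d\sim\pi}h(d;p',q). \tag{7}
$$

In particular, the compact convex set $\mathcal U$ is nonempty. By the minimax theorem, the bilinear function $\Phi_\pi$ has a saddle point $((p,u),q^*)$ on $\mathcal U\times\Delta(J)$. Thus

$$
\Phi_\pi(u,e_j)\le\Phi_\pi(u,q^*)\le\Phi_\pi(u',q^*)
$$

for all $j$ and all $(p',u')\in\mathcal U$. Apply (7) with $q=q^*$. ∎

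## B Regularizers on Directions

We use the following consequence of Pinsker's inequality. For probability measures $Q,Q',Q_0$, with both divergences from $Q_0$ finite, and $\bar Q=aQ+(1-a)Q'$,

$$
\begin{aligned}
&a\,\mathrm{KL}(Q\|Q_0)+(1-a)\mathrm{KL}(Q'\|Q_0)-\mathrm{KL}(\bar Q\|Q_0)\\
&\qquad=a\,\mathrm{KL}(Q\|\bar Q)+(1-a)\mathrm{KL}(Q'\|\bar Q)\ \ge\ \tfrac12a(1-a)\|Q-Q'\|_1^2.
\end{aligned}\tag{8}
$$

That is, relative entropy is 1-strongly convex for $\|\cdot\|_1$. Throughout, $\delta=\pi-\pi'$.

**Proof of Proposition 3(1).** Let $L=\lceil\log_2(2T)\rceil$ and $N_0=\{0\}$. For $1\le k\le L$, take a $2^{-k}$-net $N_k\subseteq\mathbb B$ with

$$
|N_k|\le(1+2^{k+1})^D\le5^{kD}.
$$

Give each point of $N_k$ a parent in $N_{k-1}$ at distance at most $2^{1-k}$. Set $\mathcal D=N_L$. Let $d_k$ be the ancestor of $d\in\mathcal D$ in $N_k$, and let $\pi^{(k)}$ be the law of $d_k$ when $d\sim\pi$.

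Let $\mathcal G$ consist of the restrictions of the 1-Lipschitz functions on $\mathbb B$ that vanish at zero. By McShane's extension theorem, this is the polytope defined by $|f(d)|\le\|d\|_*$ and $|f(d)-f(d')|\le\|d-d'\|_*$. Put

$$
\Omega(\pi)=4\sum_{k=1}^L2^{-k}\,\mathrm{KL}\big(\pi^{(k)}\,\|\,\mathrm{Unif}(N_k)\big),\qquad
\|\delta\|_\diamond=2\sum_{k=1}^L2^{-k}\|\delta^{(k)}\|_1 .
$$

Then $0\le\Omega\le4D\ln5\sum_kk2^{-k}\le13D$. Since $\sum_k2^{-k}\le1$, Cauchy–Schwarz gives $4\sum_k2^{-k}\|\delta^{(k)}\|_1^2\ge\|\delta\|_\diamond^2$. Together with (8), this proves strong convexity.

Finally, $f(d)=\sum_k[f(d_k)-f(d_{k-1})]$. The $k$th term depends only on $d_k$ and has absolute value at most $2^{1-k}$. Hence $|\langle\delta,f\rangle|\le\|\delta\|_\diamond$. ∎

**Proof of Proposition 3(2).** Take any finite $(1/T)$-net $\mathcal D$. Let $\mathcal G$ be the closed convex hull of the restrictions of ridge functions. Write $\beta=\sqrt{2\ln(2|J|)}$ and $\sigma_k=2^{-k}$. Let $\mathcal N_k$ be the centered Gaussian law with covariance $\sigma_k^2\mathrm{Id}$. Put

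$$
\Omega(\pi)=3\beta^2(L+1)\sum_{k=0}^L\sigma_k^2\,\mathrm{KL}(\pi*\mathcal N_k\,\|\,\mathcal N_k),\qquad
\|\delta\|_\diamond^2=3\beta^2(L+1)\sum_{k=0}^L\sigma_k^2\|\delta*\mathcal N_k\|_1^2.
$$

By convexity, the $k$th divergence is at most $1/(2\sigma_k^2)$. So $\Omega\le\frac32\beta^2(L+1)^2=\Lambda$. Relative entropy is lower semicontinuous, and (8) gives strong convexity.

It suffices to check (6) for a ridge function $f$. Clip its values to $[-1,1]$. It remains a ridge function and is unchanged on $\mathbb B$. For a standard Gaussian vector $g$, let $f_\sigma(d)=\mathbb Ef(d+\sigma g)$. Then

$$
\|f-f_\sigma\|_\infty\le\sigma\,\mathbb E\max_j|\langle g,x_j\rangle|\le\sigma\beta .
$$

Since $\sigma_{k-1}^2=4\sigma_k^2$, we have the telescoping identity

$$
f=f_{\sigma_0}+\sum_{k=1}^L\big(f-f_{\sqrt3\sigma_k}\big)_{\sigma_k}+(f-f_{\sigma_L}).
$$

Using $\|f\|_\infty\le1\le\sqrt3\beta$ for the first term, we get

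$$
|\langle\delta,f\rangle|\le\sqrt3\beta\sum_{k=0}^L\sigma_k\|\delta*\mathcal N_k\|_1+2\beta2^{-L}\le\|\delta\|_\diamond+1/T.
$$

The last step uses Cauchy–Schwarz and the choice of $L$. ∎

## C Convergence Analysis for Embedding-Tracking

### C.1 A pathwise inequality

The next lemma is the standard analysis of following the regularized leader.

**Lemma 10.** *Let $f_t\in\ell_t\mathcal G$ with $\ell_t\ge0$, and let $F_t=\sum_{s\le t}f_s$. Suppose $\pi_t$ maximizes $\eta\langle\pi,F_{t-1}\rangle-\Omega(\pi)$. Then, for every $\tau$,*

$$
\max_{d\in\mathcal D}F_\tau(d)\le\sum_{t\le\tau}\langle\pi_t,f_t\rangle+\frac\Lambda\eta+\sum_{t\le\tau}\Big(\frac{\eta\ell_t^2}2+\frac{\ell_t}T\Big).
$$

**Proof.** Let $\Psi(F)=\max_\pi[\eta\langle\pi,F\rangle-\Omega(\pi)]$. By strong convexity, for every $\pi$,

$$
\eta\langle\pi,F_{t-1}\rangle-\Omega(\pi)\le\Psi(F_{t-1})-\tfrac12\|\pi-\pi_t\|_\diamond^2 .
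$$

Add $\eta\langle\pi,f_t\rangle$ to both sides, use (6), and maximize over $\pi$. This gives

$$
\Psi(F_t)\le\Psi(F_{t-1})+\eta\langle\pi_t,f_t\rangle+\eta^2\ell_t^2/2+\eta\ell_t/T.
$$

Sum over $t$, and use $\Psi(0)\le0$ and $\Psi(F)\ge\eta\max_dF(d)-\Lambda$. ∎

### C.2 Proof of Theorem 5

The distance in the theorem is at most $2T$, so we may assume $\kappa^2\Lambda<T$. Let $\gamma_0=\gamma$ in the general case and $\gamma_0=0$ for passive signals.

Let $\mathcal F_t$ be generated by the first $t-1$ rounds and by $j_t$. The quantities computed in steps 1 and 2 are $\mathcal F_t$-measurable. Step 3 gives

$$
\mathbb E[o_t\mid\mathcal F_t]=A^\top e_{j_t},\qquad
\big\|\mathbb E[r_t\mid\mathcal F_t]-r(p_t,j_t)\big\|\le2\gamma_0, \tag{9}
$$

as well as $\mathbb E\|o_t\|_1\le1$ and $\mathbb E\|o_t\|_1^2\le1/\gamma$.

**Decomposition of the error.** Define

$$
g_t(d)=\langle d,r_t\rangle-\langle u_t(d),o_t\rangle,\qquad \ell_t=1+\kappa\|o_t\|_1.
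$$

Since $\mathcal G$ is convex and symmetric, both $f_t$ and $g_t$ lie in $\ell_t\mathcal G$. Moreover,

$$
\mathbb E\ell_t\le2\kappa,\qquad \mathbb E\ell_t^2\le4\kappa^2/\gamma. \tag{10}
$$

Let $\mathrm{err}_\tau$ be the distance in the theorem. By (4), it is the maximum over $\mathbb B$ of

$$
d\mapsto\sum_{t\le\tau}\big[\langle d,r_t\rangle-h(d;p_t^*,q_t^*)\big].
$$

This function is $2T$-Lipschitz and equals $\sum_{t\le\tau}(f_t+g_t)$ on the net. Hence

$$
\mathrm{err}_\tau\le2+\max_{\mathcal D}\sum_{t\le\tau}f_t+\max_{\mathcal D}\sum_{t\le\tau}g_t .
$$

Apply Lemma 10 to both sums. The weights $\pi'_t$ for the second sum are used only in the analysis, and are $\mathcal F_t$-measurable. With $X_t=\langle\pi_t,f_t\rangle+\langle\pi_t',g_t\rangle$, we obtain

$$
\max_{\tau\le T}\mathrm{err}_\tau\le2+\max_{\tau\le T}\sum_{t\le\tau}X_t+\frac{2\Lambda}\eta+\sum_{t\le T}\Big(\eta\ell_t^2+\frac{2\ell_t}T\Big). \tag{11}
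$$

**Drift.** By (9) and Lemma 4,

$$
\mathbb E[\langle\pi_t,f_t\rangle\mid\mathcal F_t]=\Phi_{\pi_t}(u_t,e_{j_t})-\mathbb E_{d\sim\pi_t}h(d;p_t^*,q_t^*)\le0 .
$$

By (9) and the constraint defining $\mathcal U$, for every $d\in\mathcal D$,

$$
\mathbb E[g_t(d)\mid\mathcal F_t]\le\langle d,r(p_t,j_t)\rangle+2\gamma_0-(Au_t(d))_{j_t}\le2\gamma_0 .
$$

Thus $\mathbb E[X_t\mid\mathcal F_t]\le2\gamma_0$.

**Fluctuation.** We have $|X_t|\le2\ell_t$. Apply Doob's $L^2$ inequality to the martingale $\sum_t(X_t-\mathbb E[X_t\mid\mathcal F_t])$. With (10), it gives

$$
\mathbb E\max_{\tau\le T}\sum_{t\le\tau}X_t\le2\gamma_0T+8\kappa\sqrt{T/\gamma}.
$$

Take expectations in (11) and substitute $\eta$:

$$
\begin{aligned}
\mathbb E\max_{\tau\le T}\mathrm{err}_\tau
&\le2\gamma_0T+8\kappa\sqrt{T/\gamma}+4\sqrt2\,\kappa\sqrt{\Lambda T/\gamma}+4\kappa+2\\
&\le2\gamma_0T+20\kappa\sqrt{\Lambda T/\gamma}.
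\end{aligned}
$$

The last expression equals $22T(\kappa^2\Lambda/T)^{1/3}$ in the general case and $20T(\kappa^2\Lambda/T)^{1/2}$ for passive signals. ∎

## D Characterization of Approachable Sets

### D.1 From the announced game to the real game

By Lemma 1 and Proposition 2,

$$
\varphi(y,q')\le\langle Au_q(y),q'\rangle\le\varphi(y,q)+\kappa\|y\|_\infty\|q-q'\|_1 .
$$

Hence $h(d;p,q)$ is Lipschitz in $(p,q)$, uniformly over $d\in\mathbb B$. So $R(p,q)$ is continuous in the Hausdorff metric.

For a nonempty set $\mathcal T\subseteq[m]=\{1,\dots,m\}$, define

$$
V(\mathcal T)=\max_{q_1^*}\min_{p_1^*}\cdots\max_{q_m^*}\min_{p_m^*}\ \max_{\tau\in\mathcal T}\ \max_{x\in K_\tau}\operatorname{dist}(x,C).
$$

By compactness, all these extrema are attained, and all intermediate value functions are continuous.

**Lemma 11.** *If $V(\mathcal T)>0$, there are $c>0$ and $M_0$ with the following property. For every $M\ge M_0$ and every strategy of the player, some $\tau\in\mathcal T$ and some strategy of Nature give $\mathbb E\operatorname{dist}(\bar r_{\tau M},C)\ge c$.*

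**Proof.** Write $V=V(\mathcal T)$ and fix optimal announcement rules $q_k^*=Q_k(p_1^*,\dots,p_{k-1}^*)$. Split the real game into $m$ blocks of length $M$. Let $\bar p_k$ be the empirical distribution of the player's actions in block $k$, and put $q_k=Q_k(\bar p_1,\dots,\bar p_{k-1})$. For every sequence of actions, there are $\tau\in\mathcal T$ and $q_k'\sim q_k$ with

$$
\operatorname{dist}\Big(\frac1\tau\sum_{k\le\tau}r(\bar p_k,q_k'),\,C\Big)\ge V. \tag{12}
$$

The $q_k'$ may depend on future actions, so Nature has to guess them.

Let $\mathcal V$ be a finite $(V/4)$-net of $\Delta(J)$ in $\ell_1$. For $v\in\mathcal V^m$, let $q_k^v$ be a point of $\{q':q'\sim q_k\}$ nearest to $v_k$, chosen by a fixed rule. Nature's strategy with index $v$ draws outcomes independently from $q_k^v$ during block $k$.

Given the player's past and current action, the signal law is the one induced by $q_k$. It does not depend on $v$. By induction on the round, the sequence of actions and signals has the same law for every $v$.

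If $\|v_k-q_k'\|_1\le V/4$, then $\|q_k^v-q_k'\|_1\le V/2$. By (12), the events

$$
\mathcal A_{\tau,v}=\Big\{\operatorname{dist}\Big(\frac1\tau\sum_{k\le\tau}r(\bar p_k,q_k^v),\,C\Big)\ge V/2\Big\}
$$

therefore cover all action sequences. One of them has probability at least $1/(m|\mathcal V|^m)$ under the common law.

Let Nature use that $v$. Then $\bar r_{\tau M}-\frac1\tau\sum_{k\le\tau}r(\bar p_k,q_k^v)$ is an average of $\tau M$ bounded martingale differences in $\mathbb R^D$. Its expected norm is $O(M^{-1/2})$, uniformly over the player's strategies. The claim follows with $c=V/(4m|\mathcal V|^m)$. ∎

### D.2 Proof of Theorem 6

**(a) implies (b).** By Lemma 11, $V([m])=0$ for every $m$.

For a history $\omega$ of $t$ rounds of the announced game and $m\ge\max(t,1)$, let $V_m(\omega)$ be the continuation value in the game defining $V([m])$. It is nonnegative, continuous in $\omega$, and nondecreasing in $m$. Call $\omega$ *safe* if all these values vanish. The empty history is safe.

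Suppose $\omega$ is safe and $q$ is announced. The sets $\{p:V_m(\omega,q,p)=0\}$, for $m\ge t+1$, are nonempty, compact and decreasing in $m$. Answering with a point of their intersection keeps the history safe. Since $C$ is closed, a safe history of length $t\ge1$ has $K_t\subseteq C$.

**(b) implies (c).** Run Algorithm 1 with $\Lambda=13D$ in consecutive epochs of lengths $1,2,4,\dots$. Use the responder from (b) throughout, without restarting it. Epoch $k$ begins in round $2^k$.

Let $M_k$ be the largest tracking error within epoch $k$. Conditionally on the earlier epochs, Theorem 5 applies. Since $22\sqrt{13}<80$,

$$
\mathbb EM_k\le80(\kappa^2D)^\alpha2^{(1-\alpha)k}.
$$

Distances are subadditive under Minkowski sums, and $K_T\subseteq C$. Hence $T\operatorname{dist}(\bar r_T,C)\le\sum_{k:2^k\le T}M_k$, and

$$
\mathbb E\sup_{T\ge N}\operatorname{dist}(\bar r_T,C)\le\sum_{k\ge0}\frac{\mathbb EM_k}{\max(N,2^k)}
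\le80\Big(\frac{\kappa^2D}N\Big)^{\alpha}\Big[\frac1{1-2^{\alpha-1}}+\frac1{1-2^{-\alpha}}\Big].
$$

The bracket is below $8$ for both values of $\alpha$. This proves (3).

**Remaining implications.** Condition (c) implies (a), and (c′) implies (a′), by definition. If (a′) holds, Lemma 11 with $\mathcal T=\{T\}$ gives $V(\{T\})=0$ for every $T$, which is (b′). Theorem 5 with $\Lambda=13D$ shows that (b′) implies (c′). ∎

## E Proofs for the Applications

**Proof of Corollary 7.** Use the payoff $(r(i,j),e_j)$, the norm $\max(\|x\|,\|v\|_1)$, and the closed convex target

$$
C=\{(x,v):v\in\Delta(J),\ \Gamma(x)\le b(v)\}.
$$

Given $q$, take $p$ attaining $\Gamma_0(q)$. For every $q'\sim q$,

$$
\Gamma(r(p,q'))\le\Gamma_0(q)=\Gamma_0(q')\le b(q').
$$

So (2) holds, and hence (b′) holds. Also $\Gamma(\bar r_T)-b(\bar q_T)\le(1+\lambda)\operatorname{dist}((\bar r_T,\bar q_T),C)$. Apply (c′). ∎

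**Proof of Corollary 8.** Fix $\epsilon>0$.

*Nature's guarantee.* This is the classical splitting argument. For a prior $\nu$, take $q$ attaining $U(\nu)$. Consider the vectors $\int Gq(G)\,d\nu(G)\in\mathbb R^I$, where $q(\cdot)$ is measurable and $q(G)\sim q$. They form a bounded convex set. Its support function at $p$ is $\int h(G;p,q)\,d\nu$, as one sees by choosing a maximizing vertex of $\{q':q'\sim q\}$ for each $G$.

By the minimax theorem, some $q(\cdot)$ earns at least $U(\nu)-\epsilon$ against every $p$. If Nature draws outcomes independently from $q(G)$, the player's actions and signals are independent of $G$. So Nature guarantees $U(\nu)-\epsilon$ in every round.

Given $\mu=\sum_ka_k\nu_k$, Nature draws $k$ with probability $a_k\frac{d\nu_k}{d\mu}(G)$ and then plays as above for $\nu_k$. Conditionally on $k$, the law of $G$ is $\nu_k$. Hence the lower value is at least $\operatorname{cav}U(\mu)$.

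*The player's guarantee.* The function $U$ is 1-Lipschitz for the Wasserstein-1 distance with cost $\|G-G'\|_\infty$. So is $\operatorname{cav}U$: a decomposition of $\mu$ gives one of $\mu'$ by passing each component through the kernel of an optimal coupling. Thus $\operatorname{cav}U$ is concave and weakly continuous.

By Hahn–Banach separation, there is a continuous function $l$ on $\mathbb B$ with

$$
\int l\,d\nu\ge U(\nu)\ \text{ for all }\nu,\qquad \int l\,d\mu\le\operatorname{cav}U(\mu)+\epsilon .
$$

For every $q$, therefore, $\max_\nu\min_p\int[h(G;p,q)-l(G)]\,d\nu\le0$. The integral is continuous, convex in $p$ and linear in $\nu$. By Sion's minimax theorem, some $p$ satisfies $h(G;p,q)\le l(G)$ for every $G$.

This is condition (2) for the closed convex set $C=\{x:\langle G,x\rangle\le l(G)\text{ for all }G\in\mathbb B\}$. For each $G$, we have $\langle G,\bar r_T\rangle\le l(G)+\operatorname{dist}(\bar r_T,C)$. Apply (c′), integrate over $\mu$, and let $\epsilon\to0$. ∎

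## F Proof of the Lower Bound

**The game.** Let $k=D-1$. An outcome is a pair $(c,\sigma)\in[k]\times\{\pm1\}$. The actions are the guesses $a\in\{\pm1\}^k$ and one probe $\star$. Set

$$
r(a,(c,\sigma))=\tfrac12(-a_c\sigma,\ \sigma e_c),\qquad r(\star,(c,\sigma))=\tfrac12(1,\ \sigma e_c),
$$

and let $C=\{(x_0,x):x_0+\|x\|_1\le0\}$.

A guess returns a blank signal. The probe returns $(c,\sigma')$, where $\sigma'\in\{\pm1\}$ has conditional mean $\sigma/\kappa$. With $\rho$ concentrated on $\star$, the matrix $A$ is block diagonal, with blocks

$$
\frac12\begin{pmatrix}1+1/\kappa&1-1/\kappa\\1-1/\kappa&1+1/\kappa\end{pmatrix}.
$$

Its inverse has norm $\kappa$. Since $A$ is invertible, $R(p,q)=\{r(p,q)\}$. Choosing $a_c$ to be the sign of $q(c,1)-q(c,-1)$, with ties broken arbitrarily, gives $r(a,q)\in C$. So $C$ is approachable.

**Nature's strategy.** Fix $0<\epsilon\le1/2$ and draw $\theta$ uniformly from $\{\pm1\}^k$. In each round, draw $c$ uniformly and $\sigma$ with mean $\epsilon\theta_c$.

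The distance from $(x_0,x)$ to $C$ is at least $x_0+\langle\theta,x\rangle$. In one round, this linear function has expectation $\frac\epsilon k\#\{c:a_c\ne\theta_c\}$ under a guess $a$. Under the probe, its expectation is $(1+\epsilon)/2\ge\frac14+\epsilon$. Assign the all-ones guess to probing rounds, and let $n$ be the expected number of probes. Then

$$
T\,\mathbb E\operatorname{dist}(\bar r_T,C)\ge\frac n4+\frac\epsilon k\sum_{t,c}\Pr(a_{t,c}\ne\theta_c). \tag{13}
$$

**Information.** Put $\xi=\epsilon/\kappa\le1/2$. If $\theta_c$ is flipped, each probe contributes

$$
\frac\xi k\ln\frac{1+\xi}{1-\xi}\le\frac{4\xi^2}k
$$

to the relative entropy between the two laws of the player's history. Other rounds contribute nothing. By the chain rule and the inequalities of Pinsker and Jensen, the total variation distance between these laws, averaged over $\theta$, is at most $\sqrt{2\xi^2n/k}$. Consequently,

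$$
n\le\frac{\kappa^2k}{8\epsilon^2}\quad\Longrightarrow\quad\Pr(a_{t,c}\ne\theta_c)\ge\frac14\ \text{ for all }t,c. \tag{14}
$$

**The case $\alpha=1/3$.** Take $\epsilon=\frac12\min\{1,(\kappa^2k/T)^{1/3}\}$. If the premise of (14) holds, the second term of (13) is at least $\epsilon T/4$. Otherwise the first term is at least $\kappa^2k/(32\epsilon^2)\ge\epsilon T/4$. Either way, the expected distance is at least $\epsilon/4$.

**The case $\alpha=1/2$.** Delete the probe, and let every guess return $(c,\sigma')$. Then (13) holds without its first term, and (14) holds with $n=T$. Taking $\epsilon=\min\{1/2,\sqrt{\kappa^2k/(8T)}\}$ again gives expected distance at least $\epsilon/4$.

In both cases, $\epsilon/4$ is at least the bound stated in Theorem 9. ∎
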